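# A ZERO–ONE LAW AND THE CRITICAL COUPLING FOR JOINT BAYESIAN VARIABLE AND DAG SELECTION WITH NETWORK-STRUCTURED COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study a high-dimensional linear regression whose covariates follow an unknown Gaussian directed acyclic graph (DAG) model. A Markov random field prior with coupling $b$ links the selected variables to the DAG. Cao and Lee (2020) proved joint strong selection consistency when $b=o\{(\log n)^2\log p/n^2\}$, a range in which the link is asymptotically negligible. We prove a zero–one law for all $b=O(\log p)$: the posterior probability of the true variables and DAG tends to one or to zero according to the limiting sign of a deterministic margin. Under sparsity and signal conditions of optimal order, this yields an explicit critical coupling for every true graph. It is of order $\log p$ for graphs of bounded degree, and its leading constant is sharp when the prior is normalized jointly. When the prior is normalized separately for each DAG, consistency can be lost and then regained as $b$ grows. We also obtain the exact signal threshold for recovering active pathways.

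*Key words and phrases:* DAG-Wishart prior, Markov random field prior, phase transition, strong selection consistency.

## 1. Introduction

When predictors far outnumber observations, a basic requirement on a Bayesian selection procedure is strong selection consistency, meaning that the posterior probability of the true model tends to one. For linear regression, sufficient conditions are given by Narisetty and He (2014), Castillo et al. (2015) and Yang et al. (2016). Rossell (2022) obtains concentration rates by summing bounds for individual models. Rognon-Vael et al. (2025) give nearly matching necessary and sufficient conditions for penalties that vary between known blocks of variables.

A parallel theory concerns the dependence among the predictors. For Gaussian DAG models with a known ordering, Cao et al. (2019) prove consistency under the DAG-Wishart priors of Ben-David et al. (2016). Lee et al. (2019) reach the signal level $\sqrt{\log p/n}$ with an empirical prior and a fractional likelihood. Zhou and Chang (2023) treat unknown orderings.

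A Markov random field (MRF) prior joins the two problems by rewarding each edge between selected variables. For a known graph, Li and Zhang (2010) point out that this prior has a phase transition, at which a small change in the hyperparameters produces much larger models. Salem et al. (2026) prove consistency in a functional regression with a fixed graph and bounded row sums of the interaction matrix, and discuss row sums of order $o(\log p)$.

For an unknown graph, Peterson et al. (2016) propose inferring the graph and the variables together. Cao and Lee (2020, Theorem 4) prove joint strong selection consistency for a DAG version of this model, and theirs is the theorem that we improve. It requires the coupling to satisfy $b=o\{(\log n)^2\log p/n^2\}$. The probit analogue in Cao and Lee (2022) also requires a vanishing coupling, although both papers use $b=1/2$ in their simulations. These results leave open how large the coupling may be, and what happens when it is too large.

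In this paper, we answer these questions for the model of Cao and Lee (2020). Theorem 1 is a zero–one law for the posterior probability of the truth, and it allows some coefficients and edge weights to be arbitrarily small. Theorem 2 gives the critical coupling explicitly, and also weakens the earlier sparsity and signal conditions. Theorem 3 gives the exact signal threshold when the active set is a union of connected components. Theorem 4 describes the effect of the normalizing constant of the MRF prior. To our knowledge, no sharp consistency threshold for the coupling was previously available.

Section 2 reviews Gaussian DAG models and the DAG-Wishart distribution, and Section 3 specifies the model. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. Their proofs are in the Supplementary Material at the end of the paper.

## 2. Preliminaries

For a $p\times p$ matrix $U$, let $U_S$ be the principal submatrix indexed by $S$, and let $U_{j|S}=\det U_{S\cup\{j\}}/\det U_S$. For the design matrix, $X_S$ consists of the columns in $S$. For a vector, $v_S$ is the restriction to $S$, padded with zeros when needed. Norms are Euclidean, and $\ell=\log p$.

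### 2.1 Gaussian DAG models

The ordering of the vertices $1,\dots,p$ is known, so a DAG $\mathscr D$ is determined by its parent sets $pa_j(\mathscr D)\subset\{j+1,\dots,p\}$. We identify $\mathscr D$ with its set of edges and write $G$ for its symmetric adjacency matrix.

Write a precision matrix as $\Omega=LD^{-1}L^T$, with $L$ unit lower triangular and $D$ diagonal. The law $N_p(0,\Omega^{-1})$ is Markov with respect to $\mathscr D$ exactly when $L_{ij}=0$ for all $i>j$ outside $pa_j(\mathscr D)$. The regression of coordinate $j$ on the later coordinates has coefficients $-L_{ij}$ and residual variance $D_{jj}$.

### 2.2 DAG-Wishart distribution

Given a positive definite $U$, the DAG-Wishart density on the pairs $(L,D)$ compatible with $\mathscr D$ is proportional to
$$\exp\{-\operatorname{tr}(LD^{-1}L^TU)/2\}\prod_jD_{jj}^{-\alpha_j(\mathscr D)/2}.$$
We take $\alpha_j(\mathscr D)=|S|+2+2\zeta_j(S)$, where $S=pa_j(\mathscr D)$ and $\zeta_j(S)>0$.

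Put $\tilde U=U+X^TX$. By conjugacy (Ben-David et al., 2016), the marginal likelihood of $\mathscr D$ from $n$ observations is proportional to $\prod_j\mathcal L_j(pa_j(\mathscr D))$, where
$$
\mathcal L_j(S)=\frac{\Gamma(n/2+\zeta)}{\Gamma(\zeta)}\left(\frac{\det U_S}{\det\tilde U_S}\right)^{1/2}\frac{U_{j|S}^{\zeta}}{\tilde U_{j|S}^{\,n/2+\zeta}},\qquad \zeta=\zeta_j(S).\tag{2.1}
$$

## 3. Model Specification

We identify the variable indicator $\gamma$ with a subset of $\{1,\dots,p\}$. As in Cao and Lee (2020), the rows of $X$ are independent $N_p(0,(LD^{-1}L^T)^{-1})$ vectors, $(L,D)$ given $\mathscr D$ is DAG-Wishart, and
$$
Y\mid X,\gamma,\beta_\gamma\sim N_n(X_\gamma\beta_\gamma,\sigma^2I),\qquad \beta_\gamma\mid\gamma\sim N_{|\gamma|}(0,\tau^2\sigma^2I).
$$
The variance $\sigma^2$ is either known or has an inverse-gamma prior with fixed parameters $(a_0,b_0)$. All our results cover both cases.

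We regard the response as node $0$. A model $M=(\gamma,\mathscr D)$ is then a list of sets $S_0=\gamma$ and $S_j=pa_j(\mathscr D)$, and only models with $\max_j|S_j|<R$ are allowed. For $a>0$ and $b\ge0$, put
$$
\mathcal E_{\mathscr D}(\gamma)=-a|\gamma|+b\gamma^TG\gamma,\qquad Z(\mathscr D)=\sum_{|\gamma|<R}e^{\mathcal E_{\mathscr D}(\gamma)}.
$$
Thus each edge inside $\gamma$ earns $2b$. With edge probability $q$, the *joint prior* and the *conditional prior* are
$$
\pi^{J}(M)\propto\Big(\frac q{1-q}\Big)^{|\mathscr D|}e^{\mathcal E_{\mathscr D}(\gamma)},\qquad
\pi^{C}(M)\propto\Big(\frac q{1-q}\Big)^{|\mathscr D|}\frac{e^{\mathcal E_{\mathscr D}(\gamma)}}{Z(\mathscr D)}.\tag{3.1}
$$

**Remark 1.** The conditional prior is the literal hierarchical specification of Cao and Lee (2020). The joint prior is the target of a sampler that omits the intractable factor $Z(\mathscr D)$, as the edge updates in Cao and Lee (2022) do. If $bR^2=o(\ell)$, the two differ by a factor $p^{o(1)}$. For larger $b$ they must be distinguished, and we treat both.

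**Lemma 1.** *Under either prior, $\pi(M\mid Y,X)\propto\pi(M)\prod_{j=0}^{p-1}\mathcal L_j(S_j)$. Here $\mathcal L_0(S)$ equals $\det(I+\tau^2X_S^TX_S)^{-1/2}$ times*
$$
\exp\Big\{-\frac{Y^T(I+\tau^2X_SX_S^T)^{-1}Y}{2\sigma^2}\Big\}\quad\text{or}\quad\big\{2b_0+Y^T(I+\tau^2X_SX_S^T)^{-1}Y\big\}^{-n/2-a_0},
$$
*for known or unknown variance, respectively.*

This is the formula of Cao and Lee (2020). It follows from (2.1) and $Y\mid X,\gamma,\sigma^2\sim N_n(0,\sigma^2(I+\tau^2X_\gamma X_\gamma^T))$.

## 4. Joint Selection Consistency

Let the true parameters be $\beta_0$, $\sigma_0^2$ and $\Omega_0=\Sigma_0^{-1}=L_0D_0^{-1}L_0^T$. They may depend on $n$, as may $p$ and the hyperparameters. Their supports define the true model $M_0=(\gamma_0,\mathscr D_0)$, with sets $T_0=\gamma_0$ and $T_j=pa_j(\mathscr D_0)$. Put $k=|\gamma_0|$, $d=\max_{j\ge1}|T_j|$ and $m=\max(1,k,d)$.

Let $x_0=Y$. For $j\ge1$, let $x_j$ be the $j$th column of $X$ and let $\sigma_j^2=(D_0)_{jj}$. Then
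$$
x_j/\sigma_j=X\theta_j+\xi_j,\qquad 0\le j<p,
$$
where $\theta_j$ has support $T_j$, and $\xi_j\sim N_n(0,I)$ is independent of $x_{j+1},\dots,x_p$. Limits of posterior probabilities are in probability under this law.

**Assumption 1.** *For a constant $\epsilon_0\in(0,1)$, the variance $\sigma_0^2$ and the eigenvalues of $\Omega_0$ lie in $[\epsilon_0,1/\epsilon_0]$.*

This is the usual eigenvalue condition. No incoherence condition is imposed.

**Assumption 2.** *$m\ell=o(n)$, $\|\beta_0\|^2=o(n\tau^2)$, $m=o(R)$, $R=o(n)$ and $R\le p$.*

Cao and Lee (2020) need $m^2\ell=o(n)$. Their choice $R\asymp n/\log n$ is allowed here, even when $R\ell$ is much larger than $n$.

**Assumption 3.** *For a constant $K_0\ge1$, each of $\log n$, $a$, $\log\tau^2$ and $\log(1/q)$ is at most $K_0\ell$. Also $\tau^2\ge1/K_0$ and $q\le1/2$, and all $\zeta_j(S)$ and all eigenvalues of $U$ lie in $[1/K_0,K_0]$.*

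This covers the common choice $U=I$ and $\alpha_j(\mathscr D)=|pa_j(\mathscr D)|+10$.

Let $C_0$ be the constant fixed in Section S3, which depends only on $\epsilon_0$ and $K_0$. Call node $j$ *weak* if some nonzero entry of $\theta_j$ has square below $C_0\ell/n$.

**Assumption 4.** *$\sum_{j\text{ weak}}|T_j|\le p^{o(1)}$.*

Having no weak node is a beta-min condition of order $\sqrt{\ell/n}$, the optimal order for unstructured sparse supports (Wainwright, 2009). Assumption 4 is weaker. For example, if $k=p^{o(1)}$, it puts no lower bound on the nonzero entries of $\beta_0$.

### 4.1 A zero–one law for $\gamma$ and $\mathscr D$

For a model $M$, let $t_j=|T_j\setminus S_j|$ and $f_j=|S_j\setminus T_j|$, and let $h(M)=\sum_j(t_j+f_j)$ be its number of errors. Define
$$
\Delta_j(S)=\min_{\operatorname{supp}(u)\subset S}(\theta_j-u)^T\Sigma_0(\theta_j-u).
$$
Put $c_0=\frac12\log(n\tau^2)$ and $c_j=\frac12\log n$ for $j\ge1$. The weight
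$$
w(M)=\frac{\pi(M)}{\pi(M_0)}\exp\Big[-\sum_j\Big\{c_j(f_j-t_j)+\frac n2\Delta_j(S_j)\Big\}\Big]
$$
is a noise-free version of the Schwarz (1978) approximation to the posterior ratio. The *margin* $\kappa_n$ is the unique root of $\Xi(\kappa)=1$, where
$$
\Xi(\kappa)=\sum_{M\ne M_0}w(M)\,p^{\kappa h(M)}.
$$
It does not depend on the data.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $0\le b\le K_0\ell$. Under either prior,*
$$
\pi(\gamma_0,\mathscr D_0\mid Y,X)\longrightarrow
\begin{cases}1,&\text{if }\liminf\kappa_n>0,\\ 0,&\text{if }\limsup\kappa_n<0.\end{cases}
$$
*The second conclusion does not need Assumption 4.*

Noise can inflate individual Bayes factors by powers of $p$. The theorem shows that, after summation over all models, these fluctuations do not move the boundary of consistency. The margin need not be evaluated directly, as the next three theorems show.

### 4.2 Strong selection consistency and the critical coupling

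The effective penalties for one variable and for one edge are
$$
A=a+\tfrac12\log(n\tau^2),\qquad Q=\log\{(1-q)/q\}+\tfrac12\log n .
$$
From now on, $\eta\in(0,1)$ is an arbitrarily small constant.

**Assumption 5.** *$A\ge(1+\eta)\ell$ and $Q\ge(2+\eta)\ell$.*

The constants $1$ and $2$ cannot be lowered. At $b=0$, the models with one extra variable or edge give $\Xi(\kappa)\ge p^\kappa(pe^{-A}+p^2e^{-Q})/4$, so Theorem 1 would give inconsistency.

For a vertex set $F$, let $g(F)$ be the number of edges of $\mathscr D_0$ that lie inside $\gamma_0\cup F$ and meet $F$. Let $\mathcal F=\{F\subset\gamma_0^c:0<|F|<R-k\}$. Define $b_{\rm v}$ by
$$
\sum_{F\in\mathcal F}\exp\{-A|F|+2b_{\rm v}\,g(F)\}=1,\tag{4.1}
$$
with $b_{\rm v}=\infty$ if $g$ vanishes on $\mathcal F$. Let $N_0$ be the number of nonadjacent pairs in $\gamma_0$, and put
$$
b_{\rm e}=\tfrac12\{Q-\log\max(R,N_0)\},\qquad b^*=\min(b_{\rm v},b_{\rm e}).
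$$

**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold and no node is weak.*

*(a) If $b\le(1-\eta)b^*$, then $\pi(\gamma_0,\mathscr D_0\mid Y,X)\to1$ under either prior.*

*(b) If $b\ge(1+\eta)b^*$, then $\pi(\gamma_0,\mathscr D_0\mid Y,X)\to0$ under the joint prior.*

*(c) If $b\ge(1+\eta)b_{\rm v}$, then $\pi(\gamma_0,\mathscr D_0\mid Y,X)\to0$ under the conditional prior.*

The two critical values correspond to different failures. Above $b_{\rm v}$, true edges pull inactive variables into the model. Above $b_{\rm e}$, the joint prior creates false edges, either between active variables or inside a large set of inactive ones. The last mechanism explains why $R$ enters the threshold.

**Remark 2.** Let $\varrho=\max_{F\in\mathcal F}g(F)/|F|$. This is at most $k+d$, and at most the maximum degree of $\mathscr D_0$. Compare (4.1) with the term of a densest set, and with $(1+e^{2b_{\rm v}\varrho-A})^p-1$. This gives
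$$
\frac{A-\ell-1}{2\varrho}\le b_{\rm v}\le\frac A{2\varrho},\qquad\text{and hence}\qquad b^*\asymp\frac{\log p}{\max(1,\varrho)}.
$$
In particular, every fixed $b$ gives consistency when the maximum degree is $o(\log p)$.

Suppose also that $\log(n\tau^2)=o(\ell)$, that $a\le\log(1/q)$, and that some edge joins an active variable to an inactive one. Then $\varrho\ge1$ and $b^*=(1+o(1))b_{\rm v}$, so $b^*$ is the sharp threshold for both priors.

**Remark 3.** The conditions compare as follows.

| | Cao and Lee (2020), Theorem 4 | Theorem 2(a) |
|---|---|---|
| Coupling | $b=o\{(\log n)^2\ell/n^2\}$ | $b\le(1-\eta)b^*$ |
| Sparsity | $m^2\ell=o(n)$ | $m\ell=o(n)$ |
| Smallest squared edge weight | $\gg d\ell/n$ | $\ge C\ell/n$ |
| Smallest squared coefficient | $\gg\ell\log n/n$ | $\ge C\ell/n$ |

We read their hyperparameter conditions as $a\ge\alpha_1\ell$ and $q=O(p^{-\alpha_1})$ with $\alpha_1>2$, where $\log(1/q)$ and the shape parameters satisfy Assumption 3. Their other assumptions give $m=o(R)$, $\|\beta_0\|^2=o(m\ell)$ and $b=o(b^*)$. With this reading, Theorem 2(a) contains their Theorem 4 and Corollary 1.

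### 4.3 Behavior of the posterior probability with weak coefficients

Large couplings cause false selections, while small couplings may leave weak variables out. For nonempty $\gamma_0$, define
$$
\lambda_n=\min_{\emptyset\ne H\subset\gamma_0}\frac1{|H|}\Big\{\frac n{2\sigma_0^2}\,\beta_{0,H}^T(\Omega_{0,H})^{-1}\beta_{0,H}+2b\,g(H)\Big\}.
$$

**Theorem 3.** *Suppose Assumptions 1–3 and 5 hold, $k=p^{o(1)}$, no node $j\ge1$ is weak, and $b\le(1-\eta)b^*$. Suppose $\gamma_0$ is a union of connected components of $\mathscr D_0$. Under either prior, $\pi(\gamma_0,\mathscr D_0\mid Y,X)$ tends to one if $\lambda_n\ge A+\eta\ell$, and to zero if $\lambda_n\le A-\eta\ell$.*

Thus the beta-min condition is replaced by an exact condition on subsets, in which each true edge is worth $2b$ units of log-likelihood.

### 4.4 Behavior of the posterior probability under the conditional prior

Theorem 2 leaves open the range $b_{\rm e}<b<b_{\rm v}$ for the conditional prior. Theorem 1 still applies there, but the answer need not be a single threshold. We show this under Condition 1 of Cao and Lee (2020), which is equivalent to $b_{\rm v}=\infty$.

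**Condition 1.** Both endpoints of every edge of $\mathscr D_0$ are active.

**Theorem 4.** *Suppose Assumptions 1–3 and Condition 1 hold, no node is weak, and $b\le K_0\ell$. Use the conditional prior.*

*(a) If $a\ge(1+\eta)\ell$ and $Q\ge2a+2\log m+\eta\ell$, then $\pi(\gamma_0,\mathscr D_0\mid Y,X)\to1$, with no further restriction on $b$.*

*(b) Let $\mathscr D_0$ consist of two disjoint edges, and let $\gamma_0$ be their four endpoints. Let $\log(n\tau^2)=o(\ell)$, $a=\alpha_1\ell$, $q=p^{-\alpha_1}$ and $b=\upsilon a$, for constants $\alpha_1>2$ and $\upsilon\ge0$. Then*
$$
\pi(\gamma_0,\mathscr D_0\mid Y,X)\longrightarrow
\begin{cases}1,&\upsilon<1/2,\\0,&1/2<\upsilon<3/4,\\1,&\upsilon>3/4.\end{cases}
$$

**Remark 4.** Theorem 5 of Cao and Lee (2020) asserts that, under Condition 1, every $b>0$ gives the truth a higher posterior probability than $b=0$. This cannot hold without a restriction on $b$. In the setting of part (b), under either prior, that probability tends to one at $b=0$ and to zero for $1/2<\upsilon<3/4$.

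## 5. Examples

We evaluate the thresholds analytically for a design like that of the simulations in Cao and Lee (2020), where transcription factors regulate disjoint groups of genes. Let every component of $\mathscr D_0$ be a tree with $s\ge2$ vertices, with $s$ fixed, and let $\gamma_0$ be a union of components. Suppose Assumptions 1–3 and 5 hold and no node $j\ge1$ is weak.

### 5.1 The critical coupling

For each $i\le s$, the number of connected inactive sets of size $i$ is of order $p$. Put $\Psi=\sum_{i=1}^sp\,e^{-Ai+2b_{\rm v}(i-1)}$. Splitting $F$ into its connected parts shows that the sum in (4.1) lies between $c\Psi$ and $e^{C\Psi}-1$ for positive constants $c,C$. Hence $\Psi\asymp1$. The terms of $\Psi$ are geometric and the first is $o(1)$, so the last is of order one. Therefore
$$
2b_{\rm v}=\frac{sA-\log p}{s-1}+O(1).\tag{5.1}
$$

### 5.2 Recovery of pathways

Let $\log(n\tau^2)=o(\ell)$, and take $a=(1+\eta)\ell$, $2b=a+\eta\ell/(2s)$ and $q=p^{-3}$. By (5.1), $\limsup b/b^*<1$. Suppose every active component $\mathcal C$ satisfies
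$$
\frac n{2\sigma_0^2}\,\beta_{0,\mathcal C}^T\Sigma_{0,\mathcal C}\,\beta_{0,\mathcal C}\ge(1+2\eta)\log p.\tag{5.2}
$$
The expression in braces in $\lambda_n$ is additive over components. A proper subset $H$ of a component has $g(H)\ge|H|$. A whole component contributes at least $(1+2\eta)\ell+2b(s-1)\ge2bs$. Hence $\lambda_n\ge2b$, and Theorem 3, with a smaller $\eta$, gives joint strong selection consistency. Individual coefficients may be arbitrarily small.

In contrast, if $b=o(\ell)$, one active coefficient with square $o(\ell/n)$ sends the posterior probability to zero, again by Theorem 3.

The constant $1$ in (5.2) is optimal over all procedures. Suppose exactly one of the $p/s$ components is active, and the left side of (5.2) equals $(1-\eta)\ell$. That quantity is the Kullback–Leibler divergence from the law with $\beta_0=0$. By Fano's inequality, every selector has maximal error probability at least $\eta-o(1)$. Gains in rate from structured sparsity are well known (Huang et al., 2011). Here the joint posterior attains the exact constant while also learning the graph.

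## 6. Discussion

Joint selection consistency holds far beyond the range of vanishing couplings. Its boundary is set by a deterministic sum over models. With strong signals and the joint prior, this boundary reduces to the number $b^*$.

Several questions remain. We do not treat the critical window $\kappa_n\to0$, or polynomially many weak coefficients. For the conditional prior with $b_{\rm e}<b<b_{\rm v}$, Theorem 1 requires $b=O(\log p)$, and we have evaluated its criterion only in the cases of Theorem 4. We assume $m\log p=o(n)$, whereas Lee et al. (2019) allow a small constant multiple of $n$ for DAG selection alone. Finally, the ordering of the covariates is assumed known.

## Supplementary Material

Throughout, $n$ is large and Assumptions 1–3 hold, so $p\to\infty$. All $o(\cdot)$ and $O(\cdot)$ bounds are uniform over nodes, sets and models.

### S1. Auxiliary results

Fix a node $j$ and drop its index. For $S\subset\{j+1,\dots,p\}$ with $|S|<R$, put $H=T\setminus S$, $t=|H|$ and $f=|S\setminus T|$. Let $v_S$ minimize $v^T\Sigma_0v$ over $\theta_H+\mathbb R^S$. The minimum is $\Delta=\Delta(S)$, and
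$$
\epsilon_0\|\theta_H\|^2\le\epsilon_0\|v_S\|^2\le\Delta\le\|\theta_H\|^2/\epsilon_0.\tag{S.1}
$$

Let $P_S$ be the projection onto the columns of $X_S$. With $y=x_j/\sigma_j$, define
$$
\mathrm{RSS}(S)=\|(I-P_S)y\|^2,\qquad \omega_S=(I-P_S)X\theta,\qquad W=\frac n2\log\frac{\mathrm{RSS}(T)}{\mathrm{RSS}(S\cup T)},
$$
$$
V^+=\|(P_{S\cup T}-P_T)\xi\|^2,\qquad V^-=\|(P_{S\cup T}-P_S)\xi\|^2.
$$
Given $x_{j+1},\dots,x_p$, we have $V^+\sim\chi^2_f$ and $V^-\sim\chi_t^2$.

By Assumption 2, we can choose integers $N$ with
$$
m=o(N),\qquad \|\beta_0\|^2/\tau^2=o(N\ell),\qquad N\ell=o(n).
$$
Call $S$ *small* if $|S|\le N$, and *large* otherwise. A large set has $f\ge N/2$ and $t\le m=o(f)$.

We use two standard facts about an $n\times i$ standard Gaussian matrix with $i\le n$.

- Its singular values are within $\sqrt i+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
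- Its Gram determinant is a product of independent $\chi^2_n,\dots,\chi^2_{n-i+1}$ variables (Muirhead, 1982, Theorem 3.2.15).

**Lemma S1.** *For fixed $\epsilon\in(0,1)$ and every model $M$,*
$$
\mathbb E\exp\Big\{(1-\epsilon)\sum_jW_j(S_j)\Big\}\le(2/\epsilon)^{h(M)/2}.\tag{S.2}
$$
*Moreover, with probability tending to one, the following hold for all $j$ and $S$.*

*(E1) $\|Xv\|^2=(1+o(1))\,n\,v^T\Sigma_0v$ for all $v$ with at most $2N$ nonzero entries.*

*(E2) $\det(X_S^TX_S)\ge(\epsilon_0n/6)^{|S|}$.*

*(E3) $\|\xi\|^2=(1+o(1))n$, $\ \|P_T\xi\|^2\le12m\ell$, $\ V^\pm\le12(t+f)\ell$ and $W\le8f\ell$.*

*Proof.* If $f=0$, then $W=0$. Otherwise, given $x_{j+1},\dots,x_p$, the ratio $\mathrm{RSS}(S\cup T)/\mathrm{RSS}(T)$ is $\mathrm{Beta}(\nu,f/2)$, where $\nu=(n-|S\cup T|)/2=(1+o(1))n/2$. Put $s=(1-\epsilon)n/2$. Since $\log(x-1)\le(\log\Gamma)'(x)\le\log x$,
$$
\mathbb Ee^{(1-\epsilon)W}=\frac{\Gamma(\nu-s)\Gamma(\nu+f/2)}{\Gamma(\nu)\Gamma(\nu-s+f/2)}\le\Big(\frac{\nu+f/2}{\nu-s-1}\Big)^{f/2}\le(2/\epsilon)^{f/2}.
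$$
Each $W_j(S_j)$ is a function of $x_j,\dots,x_p$, so successive conditioning gives (S.2).

For (E1), apply the singular value bound with $x^2=6N\ell$ to at most $p^{2N}$ supports. The same bound with $i=1$ controls all $\|\xi_j\|$.

For (E2), put $s=\lfloor n/8\rfloor$. For $\nu\ge3n/4$,
$$\mathbb E(\chi^2_\nu)^{-s}=\prod_{i=1}^s(\nu-2i)^{-1}\le(n/2)^{-s}.$$
By Markov's inequality, (E2) fails for a given $S$ with probability at most $3^{-s|S|}$. These probabilities sum to $o(1)$ over nonempty $S$, because $\ell=o(n)$.

For the rest of (E3), use $\mathbb P(\chi_i^2>12i\ell)\le2^{i/2}p^{-3i}$ and $\mathbb P(W>8f\ell)\le2^fp^{-4f}$. At most $p^{2i}$ pairs $(j,S)$ have $t+f=i$, and $W$ depends on $S$ only through $S\setminus T$. A union bound finishes the proof. ∎

The next lemma shows that the roughly $p^f$ choices of false variables produce only $e^{O(f)}$ essentially different residual vectors. Its proof borrows the idea of a thresholded gradient iteration from iterative hard thresholding (Blumensath and Davies, 2009).

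**Lemma S2.** *For each $\delta>0$ there is $C_\delta$, depending only on $\delta$ and $\epsilon_0$, with the following property. For fixed $j$, $H\neq\emptyset$ and $f$, the corresponding sets $S$ can be divided into at most $e^{C_\delta f}$ nonrandom classes, within each of which $\|v_S-v_{S'}\|\le\delta\|\theta_H\|$.*

*Proof.* We may assume $f\ge1$. Fix integers $n_1\ge4\epsilon_0^{-4}$ and $n_2$, and start from $v^0=\theta_H$. Given $v^i$, let $J^i$ index the $\min(n_1f,p)$ coordinates of $\Sigma_0v^i$ that are largest in absolute value, with ties broken by index. Set
$$
S^i=(T\setminus H)\cup(S\cap J^i),\qquad v^{i+1}=v^i-\epsilon_0(\Sigma_0v^i)_{S^i}.
$$
Given $v^i$, there are at most $2^{n_1f}$ possible values of $v^{i+1}$. So $v^{n_2}$ takes at most $2^{n_1n_2f}$ values as $S$ varies. We classify $S$ by this value.

The set $S\setminus S^i$ has at most $f$ elements, all outside $J^i$. Hence $\|\epsilon_0(\Sigma_0v^i)_{S\setminus S^i}\|\le\|v^i\|/\sqrt{n_1}$. Also, $v^i-v_S$ is supported on $S$, $(\Sigma_0v_S)_S=0$, and $I-\epsilon_0\Sigma_{0,S}$ has operator norm at most $1-\epsilon_0^2$. Thus $e_i=\|v^i-v_S\|$ satisfies $e_0\le\|v_S\|$ and
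$$
e_{i+1}\le(1-\epsilon_0^2)e_i+(e_i+\|v_S\|)/\sqrt{n_1}.
$$
It follows that
$$e_{n_2}\le\{(1-\epsilon_0^2/2)^{n_2}+2\epsilon_0^{-2}n_1^{-1/2}\}\|v_S\|.$$
By (S.1), this is at most $\delta\|\theta_H\|/2$ when $n_1$ and $n_2$ are large enough. ∎

### S2. Bounds for the Bayes factors

Write $B(S)=\mathcal L(S)/\mathcal L(T)$ and $c=c_j$.

**Lemma S3.** *Fix $K>0$ and put $\Lambda=\min(n\Delta/2,Kt\ell)$. There is $C_0>4K/\epsilon_0$, depending only on $K$ and $\epsilon_0$, such that for each fixed $\epsilon>0$ the following hold for all $j$ and $S$, with probability tending to one.*

*(i) If $n\Delta/2\le Kt\ell$, then*
$$\log B(S)\ge-c(f-t)-n\Delta/2-\sqrt\ell\,V^--\epsilon(t+f)\ell.$$

*(ii) Under Assumption 4,*
$$\log B(S)\le-c(f-t)-\Lambda+W+\epsilon(t+f)\ell.$$

*Proof.* We work on the event of Lemma S1 and assume $S\ne T$.

*Step 1: a common form for all nodes.* For $j\ge1$, let $\phi(u)=(\mathbf e_j/\sigma_j-u)^TU(\mathbf e_j/\sigma_j-u)$, where $\mathbf e_j$ is the $j$th unit vector. For $j=0$, let $\phi(u)=\|u\|^2/\tau^2+2b_0/\sigma_0^2$, with $b_0=0$ if the variance is known. Put
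$$
r(S)=\min_{\operatorname{supp}(u)\subset S}\{\|y-Xu\|^2+\phi(u)\},\qquad z=r(T)-r(S).
$$
Then $\sigma_j^2r(S)$ equals $\tilde U_{j|S}$ for $j\ge1$, and equals $2b_0+Y^T(I+\tau^2X_SX_S^T)^{-1}Y$ for $j=0$.

Assumption 1 gives $\|\theta_j\|=O(1)$ for $j\ge1$, so $\phi(\theta)=o(N\ell)$ at every node. Since $\mathrm{RSS}(T)\le r(T)\le\|\xi\|^2+\phi(\theta)$,
$$
r(T)=\mathrm{RSS}(T)+o(N\ell)=(1+o(1))n.\tag{S.3}
$$

The determinants contribute $-c(f-t)+O(t+f)$ to $\log B(S)$. To see this, read $U$ as $\tau^{-2}I$ at node $0$.

- For small $S$, pass from $T$ to $S$ one index at a time. Each step multiplies or divides the determinants by Schur complements. For $\tilde U$ these are of order $n$, by (E1). For $U$ they are of order one, or equal to $\tau^{-2}$ at node $0$.
- For large $S$, (E2) and Hadamard's inequality give $\log\det\tilde U_S=|S|\log n+O(|S|)$. The same holds for $T$, and $|S|+|T|=O(f)$.

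The factors $\Gamma(\zeta)$ and $U_{j|S}^\zeta$ in (2.1) are of order one, and $\Gamma(n/2+\zeta)r(T)^{-\zeta}\asymp\Gamma(n/2)$. Therefore
$$
\log B(S)=-c(f-t)+\psi(z)+O(t+f).\tag{S.4}
$$
Here $\psi(z)=-(n/2+\zeta)\log\{1-z/r(T)\}$, with $\zeta=a_0$ at node $0$. If the variance is known, then $\psi(z)=z/2$ at node $0$. In every case $\psi$ is increasing and convex, $\psi(0)=0$, and $\psi'(z)=1/2+o(1)$ for $z=O(N\ell)$.

*Step 2: expansion for small sets.* Let $\hat u$ be the least squares fit on $T$. By (E1) and (E3), $\|\hat u-\theta\|=o(1)$. The Hessian of $\phi$ is bounded, and Assumptions 2 and 3 give $\|\nabla\phi(\hat u)\|=o(\sqrt n)$. So, for $u$ supported on $S\cup T$,
$$
|\phi(u)-\phi(\hat u)|\le o(1)\{1+\|Xu-P_Ty\|^2\}.
$$
For $u$ supported on $S$, we have $\|y-Xu\|^2=\mathrm{RSS}(S)+\|Xu-P_Sy\|^2$. Minimizing over $u$ gives
$$
r(S)=\mathrm{RSS}(S)+\phi(\hat u)+o\{1+\|(P_S-P_T)y\|^2\},
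$$
and likewise for $T$.

By (E1), $\|\omega_S\|^2=(1+o(1))n\Delta$. Also $\|(P_S-P_T)y\|\le\|\omega_S\|+\sqrt{V^+}+\sqrt{V^-}$. Expanding $\mathrm{RSS}(T)-\mathrm{RSS}(S)$, we obtain
$$
z=-n\Delta-2\xi^T\omega_S+V^+-V^-+o\{n\Delta+(t+f)\ell\}.\tag{S.5}
$$

*Step 3: proof of (i).* Let $S$ be small. Since $\omega_S$ is in the range of $P_{S\cup T}-P_S$,
$$
2|\xi^T\omega_S|\le2\sqrt{2n\Delta V^-}\le2n\Delta/\sqrt\ell+\sqrt\ell\,V^-.\tag{S.6}
$$
As $n\Delta=O(t\ell)$, (S.5) gives $z\ge-n\Delta-(1+\sqrt\ell)V^--o\{(t+f)\ell\}$. Now use $\psi(z)\ge\psi'(0)z$ in (S.4).

Let $S$ be large. Then $r(S)\le r(S\cap T)$, and $n\Delta(S\cap T)=O(t\ell)$ by (S.1). Apply (S.5), the first inequality in (S.6) and (E3) to the small set $S\cap T$. This gives $z\ge-O(t\ell)=-o(f\ell)$, which suffices.

*Step 4: the cross term.* Let $\iota=0$ if the node is weak, and $\iota=1$ otherwise. We claim that there is $C_1=C_1(\epsilon_0)$ such that, for each fixed $\delta>0$ and with probability tending to one, all small $S$ satisfy
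$$
|\xi^T\omega_S|\le C_1\sqrt{n\Delta}\,\big\{\delta\sqrt{(t+f)\ell}+\iota\sqrt{t\ell}\big\}.\tag{S.7}
$$

If $t=0$, then $\omega_S=0$. Otherwise, let $S'$ be a fixed representative of the class of $S$ in Lemma S2. Since $\omega_S=(I-P_S)Xv_S$, (E1) gives
$$\|Xv_S-\omega_S\|^2=\|Xv_S\|^2-\|\omega_S\|^2=o(n\Delta).$$
The same holds for $S'$. By (S.1) and (E1), for a constant $C=C(\epsilon_0)$,
$$
\|\omega_S-\omega_{S'}\|\le C\delta\sqrt{n\Delta},\qquad\|\omega_{S'}\|\le C\sqrt{n\Delta}.
$$

These vectors are independent of $\xi$. A Gaussian union bound over all $(j,S)$ gives
$$|\xi^T(\omega_S-\omega_{S'})|\le3\sqrt{(t+f)\ell}\,\|\omega_S-\omega_{S'}\|$$
with probability tending to one.

For the representatives, we require
$$
|\xi^T\omega_{S'}|^2\le\{\delta^2(t+f)\ell+4\iota t\ell\}\|\omega_{S'}\|^2.
$$
The number of pairs $(j,H)$ with $|H|=t$ is at most $p^{2t}$. Among weak nodes it is at most $p^{o(1)t}$, by Assumption 4. So the requirement fails with probability at most
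$$
4\sum_{t\ge1,\,f\ge0}p^{o(1)t}\,e^{C_\delta f}\,p^{-\delta^2(t+f)/2}=o(1).
$$
This proves (S.7).

*Step 5: proof of (ii).* Choose $C_0$ with $\epsilon_0C_0>\max(4K,64C_1^2)$. At a node that is not weak, (S.1) gives $n\Delta\ge\epsilon_0C_0t\ell$. There we have $2C_1\sqrt{n\Delta\,t\ell}\le n\Delta/4$ and $n\Delta/2\ge2\Lambda$.

For small $S$, (S.5) and (S.7) now give
$$
z\le-(1-2C_1\delta-\iota/4)\,n\Delta+V^++2C_1\delta(t+f)\ell.
$$
Take $\delta$ with $2C_1\delta\le1/4$ and $2C_1\delta(2K+1)\le\epsilon$. For both values of $\iota$,
$$
z\le\bar z:=-2\Lambda+V^++\epsilon(t+f)\ell.
$$
Since $\bar z=O\{(t+f)\ell\}=O(N\ell)$, we get $\psi(z)\le\bar z/2+o\{(t+f)\ell\}$. Finally, $V^+/2\le W\,\mathrm{RSS}(T)/n=W+o(f\ell)$. With (S.4), this proves (ii) for small $S$.

For large $S$, use $r(S)\ge\mathrm{RSS}(S\cup T)$ and (S.3) to get
$$\tfrac n2\log\{r(T)/r(S)\}\le W+o(f\ell).$$
Since $0\le W\le8f\ell$, this gives $\psi(z)\le W+o(f\ell)$. In the known variance case, we also use $z\le r(T)\log\{r(T)/r(S)\}$. As $\Lambda=o(f\ell)$, (ii) follows. ∎

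### S3. Proof of Theorem 1

Call node $j$ *full* in $M$ if $|S_j\cup T_j|\ge R$. Call it *bad* if it is full or if $n\Delta_j(S_j)/2>Kt_j\ell$.

Let $\mathcal M^*$ be the set of models with no bad node. Let $\mathcal M^+\subset\mathcal M^*$ be the set of models with all $t_j=0$. Write $\Xi^*$ and $\Xi^+$ for the sum $\Xi$ restricted to these sets. Define $\tilde w\ge w$ and $\tilde\Xi\ge\Xi$ by replacing each $n\Delta_j/2$ with $\Lambda_j$. Note that $\tilde w=w$ on $\mathcal M^*$.

**Lemma S4.** *There is $K=K(K_0)$ with the following property. Suppose $b\le K_0\ell$ and*
$$
2b\,g(F)\le(A+\ell)|F|\quad\text{for all }F\in\mathcal F.\tag{S.8}
$$
*Then, for fixed $|\kappa|\le1$ and $\epsilon>0$, we have $\tilde\Xi(\kappa)\le2\,\Xi^*(\kappa+\epsilon)+1/p$.*

*Proof.* First, $2b\,g(F)\le2(A+\ell)|F|$ for every $F\subset\gamma_0^c$ with $|F|<R$. To see this, split $F$ into three nearly equal parts and apply (S.8) to the three unions of two parts.

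Let $M\notin\mathcal M^*$, and put $u=\sum_{j\text{ bad}}t_j\ge1$. At each bad node, add the $t_j$ missing elements. At each full node, also delete $t_j$ false elements. The result $M'$ is in $\mathcal M^*$ and differs from $M$ in at most $2u$ places. A full node has $f_j\ge R-m$, so $\sum_{j\text{ full}}t_j\le o(1)h(M')$. Hence
$$
\sum_{j\text{ bad}}\Lambda_j\ge Ku\ell-o(1)h(M')\ell .
$$

We compare the priors one change at a time, using the expressions (3.1) for the intermediate pairs. Change the edges first. One such change moves $\mathcal E_{\mathscr D}(\gamma)$ and $\log Z(\mathscr D)$ by at most $2b$ each, so it costs at most $\log(1/q)+4b$ in log prior. Next add the missing variables, at a cost of at most $a$ each.

If node $0$ is full, we must still delete $t_0$ elements of $F=\gamma\setminus\gamma_0$. At most $g(F)+h(M')$ edges of the new DAG lie inside $\gamma_0\cup F$ and meet $F$. A uniformly random deletion hits each of them with probability at most $2t_0/f_0$. So we can choose a deletion that costs at most
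$$
4b(t_0/f_0)\{g(F)+h(M')\}\le4t_0(A+\ell)+o(1)h(M')\ell.
$$

The terms $c_j(f_j-t_j)$ and $\kappa h(M)\ell$ change by $O(u\ell)$ in total. Thus, for some $K_1$ depending only on $K_0$,
$$
\tilde w(M)p^{\kappa h(M)}\le p^{(K_1-K)u}\,w(M')\,p^{(\kappa+\epsilon)h(M')}.
$$
Given $M'$ and $u$, there are at most $p^{4u}$ possible models $M$. Take $K=K_1+6$. Then the models outside $\mathcal M^*$ contribute at most $\{1+\Xi^*(\kappa+\epsilon)\}/p$ to $\tilde\Xi(\kappa)$, and the lemma follows. ∎

We now fix this $K$ and the corresponding $C_0$ from Lemma S3. By (S.1), every model in $\mathcal M^*$ has $t_j=0$ at each node that is not weak.

**Lemma S5.** *Fix $\kappa\in(0,1]$.*

*(a) If Assumption 4 holds, $b\le K_0\ell$ and $\Xi^*(\kappa)\le1$, then $\pi(M_0\mid Y,X)\to1$.*

*(b) If $\Xi^*(-\kappa)\ge1/3$, then $\pi(M_0\mid Y,X)\to0$, for any $b\ge0$.*

*Proof.* Let $\rho(M)=\pi(M\mid Y,X)/\pi(M_0\mid Y,X)$.

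(a) We sum fractional moments, in the spirit of Martin et al. (2017) and Rossell (2022). For $F\in\mathcal F$, the model $(\gamma_0\cup F,\mathscr D_0)$ is in $\mathcal M^*$ and has weight $e^{-A|F|+2bg(F)}$. This weight is at most one, so (S.8) holds. Lemma S4 then gives $\tilde\Xi(\kappa/2)\le3$.

Put $\epsilon=\kappa/40$. By Lemma S3(ii) and (E3), with probability tending to one, every $M$ satisfies
$$
\rho(M)\le\tilde w(M)\,p^{9\epsilon h(M)}\exp\Big\{(1-\epsilon)\sum_jW_j(S_j)\Big\}.
$$
By (S.2), the sum of the right side over $M\ne M_0$ has expectation at most
$$\tilde\Xi(\kappa/4)\le p^{-\kappa/4}\,\tilde\Xi(\kappa/2)\to0.$$

(b) Call $M\in\mathcal M^*\setminus\{M_0\}$ *typical* if $\sum_jV_j^-(S_j)\le\kappa h(M)\sqrt\ell/4$. The left side has mean at most $h(M)$, so $M$ is atypical with probability at most $4/(\kappa\sqrt\ell)$. By Markov's inequality, with probability tending to one, the typical models carry at least half of $\Xi^*(-\kappa)$.

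For these models, Lemma S3(i) with $\epsilon=\kappa/4$ gives $\rho(M)\ge w(M)p^{-\kappa h(M)/2}$. Hence $\sum_{M\ne M_0}\rho(M)\ge p^{\kappa/2}/6$ with probability tending to one. ∎

*Proof of Theorem 1.* If $\liminf\kappa_n>0$, then $\Xi^*(\kappa)\le\Xi(\kappa)\le1$ for some fixed $\kappa\in(0,1]$, and Lemma S5(a) applies.

If $\limsup\kappa_n<0$, then $\Xi(-\kappa)\ge1$ for some fixed $\kappa\in(0,1]$. When (S.8) holds, Lemma S4 gives $\Xi^*(-\kappa/2)\ge1/3$. When (S.8) fails at $F$, the single model $(\gamma_0\cup F,\mathscr D_0)$ gives $\Xi^*(-\kappa/2)\ge1$. In both cases, Lemma S5(b) applies. ∎

### S4. Proof of Theorem 2

A model in $\mathcal M^+$ has the form $(\gamma_0\cup F,\mathscr D_0\cup E)$, where $E$ is a set of false edges. Its weight under the joint prior is
$$
w^J=\exp\big[-A|F|+2b\,g(F)-Q|E|+2b\,\#\{\text{edges of }E\text{ inside }\gamma_0\cup F\}\big].\tag{S.9}
$$
Since $Z(\mathscr D)$ increases with $\mathscr D$, we have $w^C\le w^J$ whenever $\mathscr D\supset\mathscr D_0$, with equality if $\mathscr D=\mathscr D_0$. Also $\eta\ell\le2b_{\rm e}\le2K_0\ell$.

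Put
$$\Phi(b,\kappa)=\sum_{F\in\mathcal F}e^{-A|F|+2bg(F)}p^{\kappa|F|}.$$
The function $\log\Phi$ is jointly convex and nondecreasing in each argument. Assumption 5 gives $\Phi(0,\eta/2)\le(1+p^{-1-\eta/2})^p-1\le1$. If $b_{\rm v}<\infty$, then $\Phi(b_{\rm v},0)=1$. Convexity along the line through these two points gives
$$
\Phi\big((1-\eta)b_{\rm v},\ \eta^2/2\big)\le1\le\Phi\big((1+\eta)b_{\rm v},\ -\eta^2/2\big).\tag{S.10}
$$
If $b_{\rm v}=\infty$, then $\Phi(b,\eta^2/2)\le1$ for every $b$.

*Part (a).* Put $\kappa=\eta^2/4$. The set $\gamma_0\cup F$ contains at most $N_0+R|F|$ nonadjacent pairs. Summing (S.9) over $E$ gives
$$
1+\Xi^+(\kappa)\le(1+e^{-Q}p^\kappa)^{p^2}\sum_{F\in\mathcal F\cup\{\emptyset\}}e^{-A|F|+2bg(F)}p^{\kappa|F|}\,(1+e^{2b-Q}p^\kappa)^{N_0+R|F|}.
$$
The first factor tends to one. We have $\max(R,N_0)e^{2b-Q}=e^{2(b-b_{\rm e})}\le p^{-\eta^2}$, so the last factor is at most $\exp\{p^{-\kappa}(1+|F|)\}$. The sum is therefore at most $1+o(1)+p^{-\kappa/2}\Phi(b,2\kappa)$. By (S.10),
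$$
\Xi^+(\eta^2/4)\to0\quad\text{under both priors.}\tag{S.11}
$$
This step used no condition on the signals. When no node is weak, $\mathcal M^*=\mathcal M^+$, and Lemma S5(a) applies.

*Parts (b) and (c).* Put $\kappa=\eta^2/2$. By Lemma S5(b), it suffices to show $\Xi^+(-\kappa)\ge1$. If $b\ge(1+\eta)b_{\rm v}$, the models with $E=\emptyset$ give this under both priors, by (S.10).

It remains to treat the joint prior when $b\ge(1+\eta)b_{\rm e}$. Then $\max(R,N_0)e^{2b-Q}\ge p^{2\kappa}$. If $N_0\ge R$, the models that add one edge inside $\gamma_0$ contribute $N_0e^{2b-Q}p^{-\kappa}\ge1$.

If $N_0<R$, fix $F\subset\gamma_0^c$ with $|F|=\lfloor R/2\rfloor$. It contains at least $\binom{|F|}2-m|F|\ge|F|^2/4$ nonadjacent pairs. Adding any subset of these pairs gives an allowed model, because $m+|F|<R$. Hence
$$
\log\Xi^+(-\kappa)\ge|F|\Big\{\frac{|F|}4\log(1+p^\kappa/R)-A-\ell\Big\}.
$$
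The function $x\log(1+p^\kappa/x)$ increases in $x$, and is asymptotic to $x\kappa\ell$ for each fixed $x$. Since $R\to\infty$, it follows that $R\log(1+p^\kappa/R)/\ell\to\infty$. As $A=O(\ell)$, the right side is positive. ∎

### S5. Proof of Theorem 3

Assumption 4 holds because $k=p^{o(1)}$. No edge leaves $\gamma_0$, so the active and inactive covariates are independent. For $\gamma=(\gamma_0\setminus H)\cup F$ with $F\subset\gamma_0^c$, the conditional covariance of the covariates in $H$ given those in $\gamma$ is therefore $(\Omega_{0,H})^{-1}$. Thus
$$
\Delta_0(\gamma)=\beta_{0,H}^T(\Omega_{0,H})^{-1}\beta_{0,H}/\sigma_0^2.
$$

Let $\lambda_n\ge A+\eta\ell$. If $(\gamma,\mathscr D)\in\mathcal M^*$, then $\mathscr D\supset\mathscr D_0$ and $(\gamma_0\cup F,\mathscr D)\in\mathcal M^+$. Removing $H$ from $\gamma_0\cup F$ loses at least $g(H)$ edges, so
$$
w(\gamma,\mathscr D)\le e^{(A-\lambda_n)|H|}\,w^J(\gamma_0\cup F,\mathscr D).
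$$
With $\kappa=\eta^2/4$, (S.11) gives
$$1+\Xi^*(\kappa)\le(1+p^{\kappa-\eta})^k(1+o(1))\to1.$$
Lemma S5(a) applies.

Let $\lambda_n\le A-\eta\ell$. A minimizing set $H$ has $w(\gamma_0\setminus H,\mathscr D_0)\ge p^{\eta|H|}$. Hence $\kappa_n\le-\eta$, and Theorem 1 applies. ∎

### S6. Proof of Theorem 4

In both parts, $a\ge(1+\eta)\ell$ and $\mathcal M^*=\mathcal M^+$. Let $\mu$ be the law on subsets of $\gamma_0$ with $\mu(\gamma)=e^{\mathcal E_{\mathscr D_0}(\gamma)}/Z_0$. Suppose $\Theta\ge1$ satisfies
$$\mu(\gamma\supset J)\ge\Theta^{-|J|}\quad\text{for all }J\subset\gamma_0.$$
By Condition 1, $Z(\mathscr D_0)\le(1+e^{-a})^pZ_0$.

Take $(\gamma_0\cup F,\mathscr D)\in\mathcal M^+$ with $\mathscr D=\mathscr D_0\cup E$. Let $\partial E$ be the set of endpoints of $E$, and put $J=\gamma_0\cap\partial E$ and $F_1=F\cap\partial E$. For $J\subset\gamma\subset\gamma_0$,
$$
\mathcal E_{\mathscr D}(\gamma\cup F_1)=\mathcal E_{\mathscr D_0}(\gamma)+\mathcal E_{\mathscr D}(\gamma_0\cup F)-\mathcal E_{\mathscr D_0}(\gamma_0)+a|F\setminus F_1|.
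$$
Exponentiating and summing over these $\gamma$ gives a lower bound for $Z(\mathscr D)$. Consequently,
$$
\frac{\pi^C(\gamma_0\cup F\mid\mathscr D)}{\pi^C(\gamma_0\mid\mathscr D_0)}\le(1+e^{-a})^p\,e^{-a|F\setminus F_1|}\,\Theta^{|J|}.
$$
Now sum over $F$ and then over $E$, using $c_0\ge0$ and $|\partial E|\le2|E|$. For fixed $\kappa\in(0,\eta)$,
$$
\begin{aligned}
1+\Xi^+(\kappa)&\le(1+p^\kappa e^{-a})^{2p}\prod_{i<j}\big(1+4p^{3\kappa}e^{-Q}\Theta^{|\{i,j\}\cap\gamma_0|}\big)\\
&\le(1+o(1))\exp\{4p^{3\kappa}e^{-Q}(p+k\Theta)^2\}.
\end{aligned}\tag{S.12}
$$

*Part (a).* Under $\mu$, each variable is included with conditional probability at least $1/(1+e^a)$, given all the others. So we may take $\Theta=2e^a$. With $\kappa=\eta/4$, the exponent in (S.12) is at most $36p^{-\eta/4}$. Lemma S5(a) applies.

*Part (b).* Here $Q=a+o(\ell)$ and $b^*=b_{\rm e}=(1/2+o(1))a$. The case $\upsilon<1/2$ follows from Theorem 2(a).

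The law $\mu$ is a product over the two edges. The four states of each edge have weights $1$, $e^{-a}$, $e^{-a}$ and $e^{2b-2a}$. So we may take $\Theta=4\max(1,e^{2a-2b})$. If $\upsilon>3/4$, then $e^{-Q}(p+4\Theta)^2$ is bounded by a fixed negative power of $p$. Consistency follows from (S.12) with a small $\kappa$, and Lemma S5(a).

Finally, let $1/2<\upsilon<3/4$. Form $\mathscr D$ by adding an edge between an endpoint $i$ of one true edge and an endpoint $j$ of the other. Since $Z(\mathscr D_0)\ge1$ and $2b>a$,
$$
\pi^C(i,j\in\gamma\mid\mathscr D_0)\le(1+e^{-a})^p(e^{-a}+e^{2b-2a})^2\le5e^{4b-4a}.
$$
Also $Z(\mathscr D)/Z(\mathscr D_0)=1+(e^{2b}-1)\,\pi^C(i,j\in\gamma\mid\mathscr D_0)$. Hence
$$
w(\gamma_0,\mathscr D)\ge\frac{e^{2b-Q}}{1+5e^{6b-4a}}\ge\frac16\exp\{a\min(2\upsilon,4-4\upsilon)-Q\}.
$$
The minimum exceeds one, so this weight is at least a fixed positive power of $p$. Lemma S5(b) completes the proof. ∎
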